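# Sharp Thresholds for Selecting Low-Dimensional or Convex Models from Correlated Parameter Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Liu showed that a Wald statistic plus a BIC-type penalty selects consistently from a fixed finite scope. We let the number of parameters, the scope and the covariance matrix vary with the sample size, and ask when uniformly consistent selection is possible. Suppose that the Wald distance $\Delta$ between different models diverges. We define a number $\kappa$ by a variational formula. If $\limsup\kappa<1$, a penalized Wald cost is uniformly consistent under a uniform asymptotic normality condition, with the covariance known or estimated from a pilot sample. If $\liminf\kappa>1$, the estimator is normal, and the candidate models have dimension $o(\Delta^2)$, then every selector has worst-case success probability tending to zero. For such models this gives the exact constant for every covariance matrix and every finite scope. For normal estimates and compact convex models of any dimension, a penalized Wald cost is exactly minimax and a sharp threshold still exists, although the formula need not locate it. Under a separation condition, the formula also gives the threshold for almost exact selection of $o(p)$ out of $p$ variables.

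Keywords: Asymptotic normality; Gaussian isoperimetry; Least favorable prior; Minimax threshold; Model selection; Wald statistic.

AMS classification codes: 62F07; 62C20; 62F12

## 1 INTRODUCTION

Estimating equations, partial likelihood and moment methods all produce an asymptotically normal (AN) estimator $\hat\beta$, usually without a likelihood for the data. Jiang and Liu (2004) selected a model $M$ from this output by minimizing $W(M)+d_Mh_n$. Here $W(M)$ is the Wald statistic, $d_M$ is the model size, and $1\ll h_n\ll n$. Their main theorem gives consistency when the number $p$ of parameters, the scope of candidates and the true parameter are fixed.

When the scope is large and the effects are small, consistency depends on how the candidates lie relative to the covariance of $\hat\beta$. *For a given scope and covariance, how large must the sample be for consistent selection, and can a cost of Wald type succeed as soon as any method can?*

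A penalty proportional to model size is not enough.

**Example** (*One correlated pair*). Let $\hat\beta$ be normal. Its inverse covariance is the identity, except for an entry $\rho$ in positions $(1,2)$ and $(2,1)$, where $1-\rho^2=(\log p)^{-1/2}$. Allow all models of size at most two, with nonzero coefficients of magnitude at least $\sqrt{a\log p}$ for a fixed $a>2$. Keeping the coordinates with $|\hat\beta_j|>\sqrt{2\log p}$ is uniformly consistent as $p\to\infty$. For the cost $W(M)+d_Mh_n$, consistency at $\beta=0$ forces $h_n\ge\log p$ eventually. At $\beta_1=\beta_2=\sqrt{a\log p}$, however, dropping the first variable raises $W$ by only $(1-\rho^2)\hat\beta_1^2=O_p(\sqrt{\log p})$. So no choice of $h_n$ works, however large $a$ is.

We keep the Wald distance and choose the penalty by convex duality. Theorem 1 gives a sufficient condition for uniform consistency of the resulting cost. For normal estimates, it also shows that no selector can improve the constant in this condition when the dimension of each candidate is small relative to the squared separation between candidates. No structure is imposed on the covariance or on the scope. Theorem 2 proves a sharp threshold without the dimension restriction, for normal estimates and compact convex candidates.

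Section 2 states these results. Section 3 relates the cost to a posterior probability. Section 4 treats approximate selection of large sparse models. Section 5 verifies the normality condition and evaluates the threshold in examples. The remaining proofs are in the Appendix.

## 2 MODEL SELECTION

A *scope* $\Phi$ is a finite family of at least two models. Model $M$ has a nonempty parameter set $\Theta_M\subset\mathbb R^p$, and these sets are disjoint. Write $\Theta$ for their union and $M(\beta)$ for the model containing $\beta$. In variable selection one usually takes
$$\Theta_M=\{\beta:\ |\beta_j|\ge\mu\text{ for }j\in M,\ \ \beta_j=0\text{ for }j\notin M\},$$
but curved and discrete sets are also allowed.

Fix a positive definite matrix $V$. Put $\langle x,y\rangle=nx^TV^{-1}y$, with norm $\|\cdot\|$, and let $Z\sim N(0,V/n)$. All of $p$, $V$, $\Phi$ and the sets $\Theta_M$ may depend on $n$. Write $\Psi(x)=P[N(0,1)>x]$. For a *penalty* $h$ on $\Theta$, the *cost* of a model is
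$$C(M)=\inf_{\beta\in\Theta_M}\{\|\hat\beta-\beta\|^2+h(\beta)\}.\tag{1}$$
The cost of Jiang and Liu has this form, with linear parameter sets and $h=d_Mh_n$.

The *separation* is
$$\Delta=\inf\{\|\beta'-\beta\|:M(\beta')\ne M(\beta)\},$$
and we assume $\Delta>0$. If $\hat\beta\sim N(\beta,V/n)$, a two-point test shows that every selector has worst-case error at least $\Psi(\Delta/2)$. Uniform consistency therefore requires $\Delta\to\infty$.

The size of a single model is measured by
$$\omega=\sup_{\beta\in\Theta}E\sup_{\beta'\in\Theta_{M(\beta)}\setminus\{\beta\}}\frac{\langle Z,\beta'-\beta\rangle_+}{\|\beta'-\beta\|},$$
with an empty supremum read as zero. If each $\Theta_M$ lies in an affine space of dimension $d$, then $\omega\le\sqrt d$.

An *exchange* is a joint distribution of $(B,B',Z)$ in which $B$ and $B'$ take finitely many values in $\Theta$, $B$ is independent of $Z$, and $M(B')\ne M(B)$ almost surely. Thus $B$ is a true parameter, and $B'$ is a rival chosen after seeing the noise. The exchange is *balanced* if $B'$ and $B$ have the same distribution. Define
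$$\kappa=\sup_{\text{balanced exchanges}}\frac{2E\langle Z,B'-B\rangle}{E\|B'-B\|^2}.\tag{2}$$
We have $0\le\kappa\le2\sqrt p/\Delta$, the upper bound by the Cauchy–Schwarz inequality. For fixed $V$ and fixed parameter sets, $n\kappa^2$ does not depend on $n$.

To state the normality condition, let $Z_\beta\sim N(0,V(\beta)/n)$, where $V(\beta)\le V$ in the matrix order. Let $U_\beta$ be the set of unit vectors pointing from $\beta$ to other points of $\Theta$. Put
$$\epsilon(r)=\sup_{\beta,F}\big\{P[F(Z_\beta)\le0]-P_\beta[F(\hat\beta-\beta)\le r]\big\}.$$
Here $F$ ranges over the functions $F(z)=\sup_{v\in U}\{\langle z,v\rangle-b_v\}$ with $\emptyset\ne U\subset U_\beta$ and real $b_v$. The condition is:

**(AN)** $\ \epsilon(c\Delta)\to0$ for every $c>0$.

It holds whenever the normal approximation is uniform over $\beta$ and over convex sets. Section 5.1 gives conditions that allow $p\gg n$.

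**Theorem 1** (Exact threshold). *Suppose $\Delta\to\infty$.*

*(i) If $\limsup\kappa<1$ and (AN) holds, there is a nonrandom penalty, depending only on $V/n$ and the parameter sets, such that*
$$\inf_{\beta\in\Theta}P_\beta[M(\beta)\text{ is the unique minimizer of }C]\to1 .$$

*(ii) If $\liminf\kappa>1$, $\omega=o(\Delta)$ and $\hat\beta\sim N(\beta,V/n)$, then every selector $\hat M$ based on $\hat\beta$, randomized or not, satisfies*
$$\inf_{\beta\in\Theta}P_\beta[\hat M=M(\beta)]\to0 .$$

So when $\omega=o(\Delta)$, the critical sample size is $n\kappa^2$. The setting of Jiang and Liu, with $p$ fixed, is the extreme case $\kappa\to0$. Their argument also uses the dimension restriction, since it takes $d_Mh_n$ to be negligible relative to the squared separation.

In variable selection with $\Delta^2\asymp\log p$, the restriction allows models of size $o(\log p)$. If each model prescribes its coefficient values, then $\omega=0$ and models of any size are allowed.

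The next theorem has no dimension restriction. It covers, for example, the selection of signed supports with bounded coefficients, for every covariance and every sparsity level.

**Theorem 2** (Convex models of any dimension). *Let every $\Theta_M$ be compact and convex. For real $n>0$, with $V$ and the parameter sets held fixed, let $R(n)$ be the minimax misselection probability when $\hat\beta\sim N(\beta,V/n)$. Put $n^*=\inf\{n:R(n)\le1/2\}$.*

*(i) $R(n)$ is attained by minimizing a cost (1), with $h$ taking values in $(-\infty,\infty]$.*

*(ii) We have $n^*\le n\kappa^2$. For $n>n^*$,*
$$R(n)\le\Psi\big\{(1-\sqrt{n^*/n})\,\Delta/2\big\},\tag{3}$$
*and for $n<n^*$ the reverse inequality holds.*

When $\Delta\to\infty$, the minimax error thus tends to $0$ if $\limsup n^*/n<1$, and to $1$ if $\liminf n^*/n>1$. For a scope of two points, (3) is an equality. Remark 3 extends the sufficiency statement to non-normal estimators.

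### 2.1 Related Works

Wang and Leng (2007) combined the Wald approximation with a lasso penalty. For growing $p$, Chen and Chen (2008) gave sufficient conditions for an extended BIC. Wainwright (2009) and Gao and Aragam (2025) studied necessary and sufficient sample sizes in correlated regression. Their bounds leave the constants undetermined.

Exact constants are known under structural assumptions. Butucea et al. (2018) found them for independent coordinates and raised the question of dependent noise. Jin, Zhang and Zhang (2014) found optimal Hamming exponents for sparse Gram matrices, and showed that $L^0$ penalization can miss them. Gao and Stoev (2020) found the boundary for thresholding rules under a class of dependent errors.

The closest results for unstructured problems are the following. Krishnamurthy (2016) bounded the minimax threshold for arbitrary finite families of normal means, with different constants in the two directions. Goldenshluger, Juditsky and Nemirovski (2015) tested convex hypotheses pairwise, with a logarithmic loss in their number. Tillich and Zémor (2004) used Gaussian isoperimetry to prove that maximum likelihood decoding of a code has a sharp threshold, without locating it. Theorem 2(ii) extends their idea from points to composite convex hypotheses. To our knowledge, the exact minimax constant has not previously been determined for an arbitrary covariance.

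The numerator of (2) is a conditional form of Fernique's coupling functional; see van Handel (2025). The duality between balanced exchanges and penalties is that of average-reward Markov decision problems (Manne, 1960).

## 3 RELATION TO THE PARTIAL POSTERIOR

Jiang and Liu related their cost, by a Laplace approximation, to the *partial posterior* $P(M\mid\hat\beta)$. For normal estimates and compact convex models, the relation can be made exact. The conjugacy argument below resembles that of Gribonval (2011), and the least favorable prior argument is classical.

Choose coordinates in which $Z$ is standard normal, with density $\phi$. For a prior $\pi$ on $\Theta$, put
$$f_M(y)=\int_{\Theta_M}\phi(y-\beta)\,\pi(d\beta),$$
so that $P(M\mid\hat\beta)\propto f_M(\hat\beta)$. Suppose $\pi(\Theta_M)>0$. Then $\psi_M(y)=\log f_M(y)+\|y\|^2/2$ is a finite convex function. Its gradient is a posterior mean, so
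$$y+\nabla\log f_M(y)\in\Theta_M.\tag{4}$$

Since $\psi_M$ is at most a constant plus the support function of $\Theta_M$, its convex conjugate $\psi_M^*$ is infinite outside $\Theta_M$. Biconjugation gives
$$-2\log f_M(y)=\inf_{\beta\in\Theta_M}\{\|y-\beta\|^2+2\psi_M^*(\beta)-\|\beta\|^2\}.$$
This is a cost of the form (1). If $\pi(\Theta_M)=0$, take $h=\infty$ on $\Theta_M$.

By (4), the difference of two of the functions $\log f_M$ has a nonvanishing gradient. Ties therefore have measure zero, and the sets $A_M=\{f_M=\max_{M'}f_{M'}\}$ form a partition up to null sets.

The Bayes success probability $S(\pi)=\int\max_Mf_M$ is weakly continuous, so it has a minimizer $\pi$. For a point mass $\delta_\beta$ and $a>0$, minimality and homogeneity give $S(\pi+a\delta_\beta)\ge(1+a)S(\pi)$. Differentiating at $a=0$ by dominated convergence yields
$$P_\beta(A_{M(\beta)})\ge S(\pi)\qquad\text{for every }\beta\in\Theta.$$
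The $\pi$-average of the left side is $S(\pi)$, and no selector has a larger average. We have proved the following.

**Proposition 1** (Least favorable partial posterior). *For normal $\hat\beta$ and compact convex models, there is a prior $\pi$ such that $P_\beta(A_{M(\beta)})\ge S(\pi)=1-R(n)$ for all $\beta\in\Theta$, with equality $\pi$-almost everywhere. For this prior, $-2\log P(M\mid\hat\beta)$ equals a cost (1) plus a term free of $M$.*

The same viewpoint explains (2). Let $\hat\beta=B+Z$ in a balanced exchange, and take any prior that is positive on the values of $B$. The expected log posterior odds of $B'$ against $B$ equal
$$E\langle Z,B'-B\rangle-\tfrac12E\|B'-B\|^2,$$
because the prior terms cancel. If $\kappa>1$, some exchange makes this quantity positive for all such priors at once.

## 4 SELECTING LARGE MODELS APPROXIMATELY

Formula (2) also applies to much larger sparse models if a small fraction of errors is tolerated.

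Let $H$ be a metric on $\Phi$, and write $H(\beta,\beta')=H(M(\beta),M(\beta'))$. For $u\ge0$, call $\beta'$ a *$u$-rival* of $\beta$ if $H(\beta,\beta')>u$. Define $\Delta(u)$ and $\kappa(u)$ as before, with "lies in a different model" replaced by "is a $u$-rival". If there are no such pairs, set $\Delta(u)=\infty$ and $\kappa(u)=0$.

**Theorem 3** (Almost exact selection). *Let $\Phi$ be any family of subsets of $\{1,\dots,p\}$ of size at most $s$, where $1\le s=o(p)$, and let the vectors in $\Theta_M$ vanish outside $M$. Take $H(M,M')=|M\triangle M'|$ and put $b_n^2=s\log(p/s)$. Suppose $\liminf\Delta(\eta s)/b_n>0$ for every $\eta>0$.*

*(i) If $\limsup\kappa(\eta s)<1$ and $\epsilon(\eta b_n)\to0$ for every $\eta>0$, then for some penalty the minimizer $\hat M$ of (1) satisfies $H(\hat M,M(\beta))/s\to0$ in probability, uniformly over $\Theta$.*

*(ii) If $\liminf\kappa(\eta s)>1$ for some $\eta>0$ and $\hat\beta\sim N(\beta,V/n)$, then there is $\eta'>0$ such that every selector satisfies $\inf_\beta P_\beta[H(\hat M,M(\beta))\le\eta's]\to0$.*

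The separation condition holds, for example, for the variable selection sets of Section 2 when $\|x\|^2\ge c\mu^{-2}\log(p/s)\sum_jx_j^2$ for all $2s$-sparse $x$ and some fixed $c>0$.

## 5 APPLICATIONS AND EXAMPLES

### 5.1 Non-normal Estimators and Unknown Covariance

Suppose each $\Theta_M$ lies in an affine space of dimension $d$. Let $|z|_\beta$ be the largest, over $M$, of the norm of the projection of $z$ onto the span of $\Theta_M-\beta$. Put $L=\log|\Phi|+(d+1)\log(3n)$.

**Proposition 2.** *(i) Suppose $\hat\beta-\beta=n^{-1/2}\sum_{i=1}^n\xi_i+e$, where the $\xi_i$ are i.i.d., centered, and have the covariance of $Z_\beta$. Put $K^3=L^{3/2}+\sup_\beta E|\xi_1|_\beta^3$. Then (AN) holds if $K^3L^2=o(\Delta^3\sqrt n)$ and $|e|_\beta=o_p(\Delta)$ uniformly in $\beta$.*

*(ii) Suppose the normal approximation is uniform over $\beta$ and over convex sets. Let $\tilde V$ be independent of $\hat\beta$. Suppose $V\le\tilde V\le a_nV$ with probability tending to one uniformly in $\beta$, where $a_n\to1$. Then Theorem 1(i) remains true for the cost constructed from $\tilde V$.*

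If the $\xi_i$ are uniformly sub-Gaussian in the norm $\|\cdot\|$, then $K=O(\sqrt L)$. The growth condition in (i) then follows from $L^7=O(n)$ and $\Delta\to\infty$, so the scope may be exponentially large in a power of $n$.

### 5.2 How Much the Penalty Can Save

Let $\kappa_0$ be the supremum in (2) over all exchanges, balanced or not. Define the local Gaussian width
$$G_\beta(r)=E\sup\{\langle Z,\beta'-\beta\rangle:M(\beta')\ne M(\beta),\ \|\beta'-\beta\|\le r\}.$$
Put $\lambda=\sup 2G_\beta(r)/r^2$, over the pairs $(\beta,r)$ for which the set is nonempty. Comparing such widths with $r^2/2$ is familiar in least squares theory (Chatterjee, 2014).

**Proposition 3.**

*(i) $\kappa_0/2\le\kappa\le\kappa_0$. If $\limsup\kappa_0<1$, one may take $h=0$ in Theorem 1(i).*

*(ii) If a finite group of linear isometries permutes the sets $\Theta_M$ and acts transitively on $\Theta$, then $\kappa=\kappa_0$.*

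*(iii) If $\Delta\to\infty$, then $\lambda\le\kappa_0\le(1+o(1))\lambda+o(1)$.*

Thus, when $\Delta\to\infty$ and $\omega=o(\Delta)$, choosing the nearest set $\Theta_M$ needs asymptotically at most four times the optimal sample size.

The factor two in (i) is attained. Let $V/n=I$, and let the models be the single points $0,\mu e_1,\dots,\mu e_p$. Taking $B=0$ gives $\kappa_0\ge2E\max_jZ_j/\mu$. In a balanced exchange, $a=P(B\ne0)$ is at least $1/2$, and
$$E\|B'-B\|^2=2a\mu^2,\qquad E\langle Z,B'-B\rangle\le\mu\,(aE\max_jZ_j+1).$$
Hence $\kappa\sim\sqrt{2\log p}/\mu\sim\kappa_0/2$.

### 5.3 Correlated Groups

Let the models be the points $\mu e_1,\dots,\mu e_p$, with $\mu^2\asymp\log p$. Let $nV^{-1}$ be block diagonal with equal blocks of size $p^{a+o(1)}$. Each block has unit diagonal and off-diagonal entries $\rho$, where $a,\rho\in(0,1)$ are fixed. Proposition 3(ii) and (iii) apply, and only two radii matter.

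At $r^2=2(1-\rho)\mu^2$, the ratio $2G_\beta(r)/r^2$ is asymptotic to $\mu^{-1}\{2a\log p/(1-\rho)\}^{1/2}$. At $r^2=2\mu^2$, it is at most $\mu^{-1}\sqrt{2\log p}$.

The second bound is asymptotically attained if $a<1-\rho$. To see this, write $\langle Z,e_j\rangle$ as $\sqrt\rho$ times a standard normal block effect plus $\sqrt{1-\rho}$ times an individual effect. The blocks with effect above $\sqrt{2\rho\log p}$ contain $p^{1-\rho+o_p(1)}$ members, and the largest individual effect among these is asymptotic to $\sqrt{2(1-\rho)\log p}$.

Theorem 1 therefore places the threshold at
$$\mu^2=2\log p\,\max\{1,\ a/(1-\rho)\}.$$

## 6 DISCUSSION

For candidates of dimension $o(\Delta^2)$, Theorem 1 replaces consistency on a fixed scope by a condition that is sufficient under (AN) and, apart from the boundary $\kappa=1$, necessary for normal estimates. The true model is the unique minimizer over the whole scope. It is therefore also selected from any data-driven subscope that contains it, such as a scope obtained by ranking $Z$-statistics.

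There are several limitations. The cost uses the parameter sets, including a lower bound on the effects to be detected. The covariance must be known or come from an independent pilot sample. We make no claim of polynomial-time computation. Finally, for exact selection among convex models of dimension comparable to $\Delta^2$ or larger, Theorem 2 proves that a threshold exists, but we have no formula like (2) for it.

## APPENDIX: PROOFS OF THE THEOREMS

Unless stated otherwise, coordinates are chosen so that $Z$ is standard normal and $\|\cdot\|$ is Euclidean. We use four known facts.

**(F1)** (Ledoux, 2001.) If $f$ is 1-Lipschitz, then $\operatorname{var}f(Z)\le1$ and $P[\pm\{f(Z)-Ef(Z)\}\ge x]\le e^{-x^2/2}$ for $x\ge0$. If also $P[f(Z)\le0]\ge1/2$, then $P[f(Z)>x]\le\Psi(x)$. For $N$ 1-Lipschitz functions, $E\max_if_i(Z)\le\max_iEf_i(Z)+\sqrt{2\log N}$.

**(F2)** (Kwapień, 1994.) If $f$ is finite, convex and integrable, then $P[f(Z)\le Ef(Z)]\ge1/2$.

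**(F3)** (Bobkov, 1997.) Let $J(x)$ be the standard normal density at $\Psi^{-1}(x)$, with $J(0)=J(1)=0$. If $f$ is smooth with values in $[0,1]$, then $J(Ef(Z))\le EJ(f(Z))+E\|\nabla f(Z)\|$.

**(F4)** (Sion, 1958.) Let $\Lambda(q,w)$ be affine and continuous in each argument, with $q$ in a compact convex set and $w$ in a convex set. Then $\inf_w\max_q\Lambda=\sup_q\inf_w\Lambda$.

Theorems 1 and 3 follow from three finite-sample lemmas, stated in the notation of Section 4. Fix $u\ge0$ such that some pair of $u$-rivals exists. For $u'\ge0$, put
$$N_\beta(z)=\sup_{\beta'\ne\beta:\ H(\beta,\beta')\le2u'}\frac{\langle z,\beta'-\beta\rangle_+}{\|\beta'-\beta\|},\qquad\omega(u')=\sup_\beta EN_\beta(Z),$$
again reading an empty supremum as zero.

**Lemma 1** (Construction of the penalty). *There is $w:\Theta\to\mathbb R$ such that $Eg_\beta(Z)\le0$ for every $\beta$ having a $u$-rival, where*
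$$g_\beta(z)=\sup_{u\text{-rivals }\beta'}\Big\{\langle z,\beta'-\beta\rangle-\frac{\kappa(u)}2\|\beta'-\beta\|^2+w(\beta')-w(\beta)\Big\}.\tag{5}$$

**Lemma 2** (Sufficiency). *Suppose $\kappa(u)<1$. Take $h=-2w$ and $t=\{1-\kappa(u)\}\Delta(u)/2$. Under every $\beta\in\Theta$, with probability at least $1-\Psi(t/3)-\epsilon(t/3)$,*
$$C(M)>C(M(\beta))\quad\text{whenever }H(M,M(\beta))>u.$$
*If $\hat\beta-\beta$ has the law of $Z_\beta$, the probability is at least $1-\Psi(t)$.*

**Lemma 3** (Necessity). *Let $\hat\beta=\beta+Z$. Suppose some selector satisfies $P_\beta[H(\hat M,M(\beta))\le u']\ge q>0$ for all $\beta\in\Theta$. Then*
$$\sqrt{\kappa(u)}\le1+\frac{9\{\omega(u')+\sqrt{2\log(2/q)}\}}{\Delta(u)}.$$

**Remark 1** (*Computing the penalty*). For finite $\Theta$ and $u=0$, start from $w_0=0$ and iterate
$$w_{m+1}(\beta)=\Big[E\max_{M(\beta')\ne M(\beta)}\big\{\langle Z,\beta'-\beta\rangle-\tfrac\kappa2\|\beta'-\beta\|^2+w_m(\beta')\big\}\Big]_+ .$$
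The iterates increase, and they are bounded by any solution in Lemma 1 shifted to be nonnegative. Their limit is therefore a solution.

**Remark 2** (*The dimension condition*). In Theorem 1(ii), $\omega=o(\Delta)$ cannot be weakened to $\omega^2\le c\Delta^2$ for any $c>0$. Take the example of Section 5.2 with $\kappa\to k$, where $\max(0,1-c/2)<k<1$. Add $\lfloor c\mu^2\rfloor$ independent unrestricted coordinates to every model. Consistent selection remains possible, by ignoring them.

In the old coordinates use a balanced exchange between $0$ and the other points, with ratio tending to $k$. In each new coordinate let $B$ be uniform on $\{1,\dots,N\}$, and let $B'=B+\operatorname{sign}(Z)$, truncated to this range. This is balanced. Letting $N\to\infty$ shows that the enlarged problem has $\liminf\kappa\ge(k+2c\sqrt{2/\pi})/(1+c)>1$.

**Remark 3** (*Theorem 2 without exact normality*). Suppose $\hat\beta=\beta+Z+e$, where $\|e\|=o_p(\Delta)$ uniformly and $e$ may depend on $Z$. Suppose also that $\Delta\to\infty$ and $\limsup n^*/n<\theta<1$. Add independent $N(0,(\theta^{-1}-1)I)$ noise to $\hat\beta$, and apply the minimax rule for sample size $\theta n$. A change of measure in the added noise and the Cauchy–Schwarz inequality bound the error by
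$$P(\|e\|>r)+R(\theta n)^{1/2}\exp\{\theta r^2/(2-2\theta)\}.$$
By (3), this tends to zero when $r$ is a sufficiently small multiple of $\Delta$.

**Proof of Lemma 1:**

Write $\kappa=\kappa(u)$ and fix $k\in(\kappa,\kappa+1]$. First let $T\subset\Theta$ be finite and contain a rival pair.

An exchange on $T$ is described by the functions $q_{\beta\beta'}(z)=P[B=\beta,B'=\beta'\mid Z=z]$, indexed by rival pairs. These functions are nonnegative and sum to one, and $\sum_{\beta'}q_{\beta\beta'}$ is constant for each $\beta$. Such families form a closed, bounded, convex subset of a product of $L^2$ spaces, which is therefore weakly compact. Set
$$\Lambda(q,w)=E\{\langle Z,B'-B\rangle-\tfrac k2\|B'-B\|^2+w(B')-w(B)\}.$$
If $q$ is not balanced, then $\inf_w\Lambda=-\infty$. If it is balanced, then $\Lambda\le-(k-\kappa)\Delta(u)^2/2$ by the definition of $\kappa$. By (F4), some $w\in\mathbb R^T$ has $\Lambda(q,w)\le0$ for all $q$. Taking $B=\beta$ and $B'$ a maximizer gives
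$$E\max_{\text{rivals }\beta'\in T}\{\langle Z,\beta'-\beta\rangle-\tfrac k2\|\beta'-\beta\|^2+w(\beta')-w(\beta)\}\le0\tag{6}$$
for every $\beta\in T$ with a rival in $T$. In particular, $|w(\beta')-w(\beta)|\le(\kappa+1)\|\beta'-\beta\|^2/2$ for rivals.

To pass to all of $\Theta$, join rivals by edges and choose a root in each connected component. For each $\beta$, fix a path to its root, and let $c_\beta$ be the sum of the last bound along this path.

Given a finite $T$, enlarge it by these paths and solve (6) on the enlarged set. Shift $w$ on each component so that it vanishes at the root, restrict it to $T$, and extend it by zero. This shows that the solutions of (6) for $(T,k)$ form a nonempty closed subset of the compact space $\prod_\beta[-c_\beta,c_\beta]$. These subsets shrink as $T$ grows and $k$ decreases, so they have a common element $w$.

Let $k\downarrow\kappa$ in (6). A supremum of continuous functions on $\mathbb R^p$ equals the supremum of a countable subfamily, so monotone convergence completes the proof. □

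**Proof of Lemma 2:**

There is nothing to prove if $\beta$ has no rival. Otherwise $g_\beta$ is convex and integrable, and hence finite everywhere. The vector $Z$ has the law of $Z_\beta$ plus an independent centered normal vector, so Jensen's inequality gives $Eg_\beta(Z_\beta)\le0$. Write $Z_\beta=QZ$ for a linear contraction $Q$. Then (F2) gives $P[g_\beta(Z_\beta)\le0]\ge1/2$.

Define $F_\beta$ as in (5), with each term divided by $\|\beta'-\beta\|$. Then $F_\beta$ is 1-Lipschitz, and $F_\beta\le0$ exactly when $g_\beta\le0$. By (F1),
$$P[F_\beta(Z_\beta)\le x]\ge1-\Psi(x)\qquad(x\ge0).$$
Letting $x\uparrow t$ gives $P[F_\beta(Z_\beta)<t]\ge1-\Psi(t)$. Applying the definition of $\epsilon$ to $F_\beta-t/3$ gives
$$P_\beta[F_\beta(\hat\beta-\beta)\le2t/3]\ge1-\Psi(t/3)-\epsilon(t/3).$$

Now let $z=\hat\beta-\beta$, and suppose $x=F_\beta(z)<t$. For every rival $\beta'=\beta+a$,
$$\|z-a\|^2+h(\beta')-\|z\|^2-h(\beta)\ \ge\ \{1-\kappa(u)\}\|a\|^2-2x\|a\|\ \ge\ 2(t-x)\Delta(u)>0 .$$
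Since $C(M(\beta))\le\|z\|^2+h(\beta)$, the conclusion follows. □

**Proof of Lemma 3:**

Put $\omega=\omega(u')$, $\ell=\sqrt{2\log(2/q)}\ge\sqrt{2\log2}$ and $r=2(\omega+\ell)$. Fix a balanced exchange of $u$-rivals with values in a finite set $T$.

Call two points *near* if $H(\beta,\beta')\le2u'$ and $\|\beta-\beta'\|\le r$. Let $T_0$ be a maximal subset of $T$ in which no two distinct points are near. Assign to each $\beta\in T$ a point $\bar\beta\in T_0$ near it. Then $\bar B$ is independent of $Z$ and has the same law as $\bar B'$. Write
$$\sigma^2=E\|B'-B\|^2,\qquad\bar\sigma^2=E\|\bar B'-\bar B\|^2,$$
so that $\sigma\ge\Delta(u)$ and $\bar\sigma\le\sigma+2r$.

*Step 1: the points of $T_0$ can be identified.* Among the points of $T_0$ whose model is within $u'$ of $\hat M$, choose one closest to $\hat\beta$; if there are none, choose arbitrarily. Suppose the truth is $b\in T_0$ and $H(\hat M,M(b))\le u'$. Then $b$ is eligible. Any other eligible point $b'$ has $H(b,b')\le2u'$, and hence $\|b'-b\|>r$. It can be chosen only if $N_b(Z)>r/2$, which by (F1) has probability at most $e^{-\ell^2/2}=q/2$. So every $b\in T_0$ is identified with probability at least $q/2$.

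Apply Proposition 1 with each point of $T_0$ as its own model; the case of a single point is trivial. We obtain weights $\pi_b$ and closed sets
$$A_b=\{y:\pi_b\phi(y-b)=\max_{b'}\pi_{b'}\phi(y-b')\}$$
with $P_b(A_b)\ge e^{-\ell^2/2}$. In particular, every $\pi_b$ is positive.

*Step 2: the rounded exchange.* Let $D_b(z)$ be the distance from $b+z$ to $A_b$. Evaluating the inequalities that define $A_b$ at its nearest point gives, for all $b'\in T_0$,
$$\langle z,b'-b\rangle-\tfrac12\|b'-b\|^2+\log\pi_{b'}-\log\pi_b\le D_b(z)\|b'-b\|.$$
The function $D_b$ is 1-Lipschitz and vanishes with probability at least $e^{-\ell^2/2}$. By (F1), $ED_b(Z)\le\ell$ and $ED_b(Z)^2\le\ell^2+1\le r^2$.

Substitute $(\bar B,\bar B',Z)$ for $(b,b',z)$ and take expectations. The logarithms cancel by balance, and the Cauchy–Schwarz inequality gives
$$E\langle Z,\bar B'-\bar B\rangle\le\bar\sigma^2/2+r\bar\sigma.\tag{7}$$

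*Step 3: the rounding error.* A change of measure and the Cauchy–Schwarz inequality give $P_{b'}(A_{b'})^2\le P_b(A_{b'})e^{\|b'-b\|^2}$. Summing over $b'$,
$$\sum_{b'\in T_0}e^{-\|b'-b\|^2}\le e^{\ell^2}.$$
By (F1) and a union bound, for each $b\in T_0$ and $x\ge0$,
$$P\big[N_{b'}(Z)>\omega+\sqrt2\|b'-b\|+\sqrt2\,\ell+x\text{ for some }b'\in T_0\big]\le e^{-x^2/2}.$$
Condition on $\bar B=b$ and integrate over $x$. This gives
$$EN_{\bar B'}(Z)\le\omega+\sqrt2\,\bar\sigma+\sqrt2\,\ell+\sqrt{\pi/2}\le\sqrt2\,\bar\sigma+1.25r.\tag{8}$$

Since $B'$ is near $\bar B'$, we have $\langle Z,B'-\bar B'\rangle\le rN_{\bar B'}(Z)$. Also $E\langle Z,B-\bar B\rangle=0$ by independence. Combining (7) and (8),
$$2E\langle Z,B'-B\rangle\le\bar\sigma^2+2(1+\sqrt2)r\bar\sigma+2.5r^2\le(\bar\sigma+2.5r)^2\le(\sigma+4.5r)^2.$$
Divide by $\sigma^2$, use $\sigma\ge\Delta(u)$, and take the supremum over balanced exchanges. □

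**Proof of Theorem 1:**

Use the discrete metric $H$ and $u=u'=0$. Part (i) follows from Lemma 2, since $t$ is eventually at least a positive multiple of $\Delta$. For (ii), suppose the worst-case success probability stays bounded away from zero along a subsequence. Then Lemma 3 gives $\kappa\le1+o(1)$ along it, a contradiction. □

**Proof of Theorem 2:**

Part (i) is Proposition 1. Lemma 2 gives $R(n)<1/2$ whenever $\kappa<1$, so $n^*\le n\kappa^2$. For the rest of (ii), we show that
$$\Psi^{-1}(R(n))-\Delta/2\quad\text{is nondecreasing in }n.\tag{9}$$

In this proof, use coordinates with $V=I$ and Euclidean norm $|\cdot|$. Put $t=1/n$, and let $\delta$ be the Euclidean separation, so that $\Delta=\delta/\sqrt t$. The function $S(t)=1-R(1/t)$ takes values in $(0,1)$. It is continuous, because the $N(0,tI)$ density is continuous in $t$ in $L^1$.

Fix $t_0>0$, and let $\pi$ be the prior of Proposition 1 at $t_0$. Keeping $\pi$ fixed, define $f_M$ and $A_M=A_M^t$ at noise variance $t$. Every $f_M$ is positive, since every $A_M^{t_0}$ has positive probability. Put $\bar S(t)=\int\max_Mf_M$. Then $S\le\bar S$, with equality at $t_0$.

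For $\alpha\ge2$, define
$$g=\Big(\sum_Mf_M^\alpha\Big)^{1/\alpha},\qquad\nu_M=(f_M/g)^\alpha,\qquad s_M=\nabla\log f_M .$$
As in (4), $y+ts_M(y)\in\Theta_M$. Hence $|s_M-s_{M'}|\ge\delta/t$ for $M\ne M'$.

Each $f_M$ solves the heat equation $\partial_tf_M=\frac12\nabla^2f_M$, and $\nabla\log g=\sum_M\nu_Ms_M$. Compactness of $\Theta$ gives Gaussian decay, which justifies differentiating under the integral and integrating by parts. We obtain
$$-\frac d{dt}\int g=\frac12\sum_M\int\nabla\{(f_M/g)^{\alpha-1}\}\cdot\nabla f_M=\frac{\alpha-1}4\int g\sum_{M,M'}\nu_M\nu_{M'}|s_M-s_{M'}|^2 .$$
We also have $\nabla\nu_M=\alpha\nu_M\sum_{M'}\nu_{M'}(s_M-s_{M'})$ and $g\ge f_M$. Therefore, using (F3) in the second step,
$$-\frac d{dt}\int g\ \ge\ \frac{(\alpha-1)\delta}{4\alpha t}\sum_M\int f_M|\nabla\nu_M|\ \ge\ \frac{(\alpha-1)\delta}{4\alpha t^{3/2}}\int\big\{J(E_\beta\nu_{M(\beta)})-E_\beta J(\nu_{M(\beta)})\big\}\,\pi(d\beta).$$

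Integrate from $t_0$ to $t_1>t_0$ and let $\alpha\to\infty$. Then $g\to\max_Mf_M$, and $\nu_M$ tends almost everywhere to the indicator of $A_M^t$. By dominated convergence,
$$\bar S(t_0)-\bar S(t_1)\ge\frac\delta4\int_{t_0}^{t_1}t^{-3/2}\int J\big(P[\beta+\sqrt tZ\in A^t_{M(\beta)}]\big)\,\pi(d\beta)\,dt .$$
Ties have measure zero, so the inner integral is continuous at $t_0$. By the equality statement in Proposition 1, its value there is $J(S(t_0))$. Thus
$$\limsup_{t_1\downarrow t_0}\frac{S(t_1)-S(t_0)}{t_1-t_0}\le-\frac{\delta}{4t_0^{3/2}}J(S(t_0)).$$

The derivative of $x\mapsto\Psi^{-1}(1-x)$ is $1/J(x)$. So the continuous function $\Psi^{-1}(1-S(t))-\delta/(2\sqrt t)$ has a nonpositive upper right derivative everywhere. It is therefore nonincreasing in $t$, which proves (9).

By (9), $R(n')\le1/2$ for $n'>n^*$, while $R(n')>1/2$ for $n'<n^*$ by definition. Compare $n$ in (9) with a value $n'$ between $n$ and $n^*$, and let $n'\to n^*$. This gives (3) and its reverse. □

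**Proof of Theorem 3:**

For (i), apply Lemma 2 with $u=\eta s$. For each fixed $\eta$, $t$ is eventually at least a positive multiple of $b_n$, and $b_n\to\infty$. So the error tends to zero uniformly. Then let $\eta\downarrow0$ sufficiently slowly.

For (ii), fix $\eta'\in(0,1/2]$ and put $x=2\eta's$. If $H(\beta,\beta')\le x$, then $\beta'-\beta$ is supported on $M(\beta)$ together with at most $x$ further coordinates. There are at most $(ep/x)^x$ such subspaces, each of dimension at most $2s$. By (F1),
$$\omega(\eta's)\le\sqrt{2s}+\sqrt{2x\log(ep/x)},$$
so $\limsup\omega(\eta's)/b_n\le2\sqrt{\eta'}$. Choose $\eta'$ so small that
$$1+9\limsup\omega(\eta's)/\Delta(\eta s)<\liminf\sqrt{\kappa(\eta s)}.$$
Lemma 3 then rules out any subsequence along which the worst-case success probability is bounded away from zero. □

**Proof of Proposition 2:**

(i) We use Lindeberg's replacement method with a smoothed maximum; compare Chernozhukov, Chetverikov and Kato (2013). Below, $c_1$ denotes an absolute constant that may change from line to line.

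Fix $\beta$, $r>0$ and an admissible $F$. We may assume $\inf_vb_v>-\infty$, since otherwise $F=\infty$. Partition $U$ into at most $|\Phi|(3n)^{d+1}=e^L$ cells of diameter at most $2/n$, each lying in the span of one set $\Theta_M-\beta$. From each cell choose $v$ with $b_v$ within $r/4$ of the infimum over that cell. The maximum $F_0$ over the chosen directions satisfies
$$F_0(z)\le F(z)\le F_0(z)+r/4+2|z|_\beta/n.$$

With $a=8L/r$, let $F_1(z)=a^{-1}\log\sum_v\exp\{a(\langle z,v\rangle-b_v)\}$, summed over the chosen directions. Then $F_0\le F_1\le F_0+r/8$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $(-\infty,1/8]$ and zero on $[1/4,\infty)$. The third derivative of $\chi(F_1/r)$ in direction $x$ is at most $c_1L^2r^{-3}|x|_\beta^3$ in absolute value. Also $E|Z_\beta|_\beta^3\le c_1L^{3/2}$ by (F1).

Put $X=n^{-1/2}\sum_i\xi_i$. Replace the summands one at a time by normal vectors with the same covariance. Taylor's formula gives
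$$P[F_0(X)\le r/4]\ge P[F(Z_\beta)\le0]-c_1K^3L^2/(r^3\sqrt n).$$
Finally, $E|X|_\beta\le\sqrt nK$ and $F(X+e)\le F(X)+|e|_\beta$. Hence
$$\epsilon(r)\le\frac{c_1K^3L^2}{r^3\sqrt n}+\frac{8K}{r\sqrt n}+\sup_\beta P_\beta(|e|_\beta>r/4).$$
For $r=c\Delta$, all three terms tend to zero.

(ii) Rounding $\tilde V$ slightly upward, we may assume that it takes countably many values. Condition on a value with $V\le\tilde V\le a_nV$.

In the original coordinates, the numerator of (2) is $2E\zeta^T(B'-B)$ with $\zeta\sim N(0,nV^{-1})$. Since $\tilde V^{-1}\le V^{-1}$, adding independent normal noise turns an exchange for $\tilde V$ into an exchange for $V$ with the same numerator. The denominator grows by a factor of at most $a_n$. Thus $\tilde\kappa\le a_n\kappa$, and also $\tilde\Delta\ge\Delta/\sqrt{a_n}$. Approximation over convex sets does not depend on the inner product, and $V(\beta)\le\tilde V$. Lemma 2 therefore applies conditionally. □

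**Proof of Proposition 3:**

(i) Clearly $\kappa\le\kappa_0$. Given an exchange, toss a fair coin. On heads use $(B,B',Z)$, and on tails use $(B',B,Z')$ with $Z'$ an independent copy of $Z$. The resulting exchange is balanced, with the same denominator and half the numerator. So $\kappa\ge\kappa_0/2$. By the definition of $\kappa_0$, the function $w=0$ satisfies (6) with $k=\kappa_0$. The proof of Lemma 2 then applies with $\kappa_0$ in place of $\kappa$.

(ii) Apply an independent, uniformly chosen group element to $(B,B',Z)$. This preserves the ratio and the independence of $B$ and $Z$. It makes both $B$ and $B'$ uniform on $\Theta$.

(iii) Taking $B$ constant and $B'$ a maximizer over finitely many rivals within distance $r$ gives $\lambda\le\kappa_0$.

For the converse, fix $\eta>0$ and put $r_i=\Delta(1+\eta)^i$ for $i\ge1$. Condition on $B=\beta$. Let $X_i$ be the supremum defining $G_\beta(r_i)$, omitting indices for which the set is empty. Using the smallest $r_i\ge\|B'-\beta\|$ gives
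$$\langle Z,B'-\beta\rangle\le(\lambda/2+\eta)(1+\eta)^2\|B'-\beta\|^2+\sum_i(X_i-EX_i-\eta r_i^2)_+ .$$
Each $X_i$ is $r_i$-Lipschitz in $Z$. By (F1), the last sum has mean at most $\eta^{-1}\sum_ie^{-\eta^2r_i^2/2}$, which tends to zero. Hence $\kappa_0\le(1+\eta)^2(\lambda+2\eta)+o(1)$. Letting $\eta\downarrow0$ slowly completes the proof. □
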